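# A Note on Exact Semidefinite Reformulations for the Trust-Region Subproblem with Several Ball or Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kelly, Ouyang and Yang gave exact semidefinite reformulations for minimizing a quadratic over two balls, and over a ball and a special second-order conic set. We treat $m$ constraints of either kind. For a compact feasible region with $L$-bit rational data, we construct a semidefinite program whose feasible set does not depend on the objective and whose value is exact for every $L$-bit objective. Its size is polynomial in the dimension $n$, in $m$ and in $L$ when the centers of the balls, or the right-hand sides of the cone constraints, span a space of fixed dimension. This includes every fixed $m$. For $m=2$ the program describes the whole lifted convex hull. For a fixed set of $m$ balls it is a disjunction of $O(L^{m-1})$ pieces of bounded size. We show that $\Omega(L^{m-2})$ such pieces are necessary if $3\le m<n$, the centers are affinely independent, and the spheres share more than one point.

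**Keywords:** Convex hull, Disjunctive programming, Semidefinite programming, Trust-region subproblem

## 1 Introduction

The trust-region subproblem (TRS) asks for the minimum of a possibly nonconvex quadratic over a ball. It has an exact semidefinite programming (SDP) reformulation, even after adding one linear constraint [19] or several that do not intersect in the ball [7, 8]. Prompted by the experiments in [9], Kelly, Ouyang and Yang [14] found reformulations for two further variants. Both are cases $m=2$ of the problems

$$\min\{x^THx+2g^Tx:\ \|x-c_i\|\le a_i,\ i=1,\dots,m\}\tag{1}$$

and

$$\min\{x^THx+2g^Tx:\ \|x\|\le b_i^Tx-a_i,\ i=1,\dots,m\}.\tag{2}$$

Here $x\in\mathbb R^n$ and $m\ge2$. We assume that the feasible region $\mathcal F$ is nonempty and compact, and that $a_i>0$ in (1).

Burer [6] later gave a smaller formulation that is exact for $m=2$ but not for $m\ge3$. Its strength is analyzed in [15]. Burer notes that no explicit, tractable, exact convex representation is known for three or more balls. Problem (1) can nevertheless be solved in polynomial time for fixed $m$, by enumerating local minimizers of the given objective [3]; see also [12].

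Our contribution is a reformulation for all $m$. In (1), let $r$ be the dimension of the affine hull of the centers. In (2), let $r+1$ be the dimension of the span of the affine functions $b_i^Tx-a_i$. If this gives $r<1$, put $r=1$. In both cases $r\le m-1$.

- For $L$-bit constraint data, one semidefinite representable set of size $(mnL)^{O(r)}$ gives the exact optimal value for all $L$-bit objectives (Theorem 7). For $m=2$ it is exact for all real data, which recovers Propositions 5 and 7 of [14].
- For $m\ge3$ balls in the position described in the abstract, the dependence on $L$ cannot be removed. Our number of pieces is optimal up to one factor of $L$ (Theorem 9).

Like [14], we partition the feasible region. However, we do not need the lifted convex hulls of the parts. We show that a simple *relaxation* of a small part lies *inside* the lifted convex hull of the whole region. The disjunction of these relaxations is therefore exact as soon as one part contains a minimizer.

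Section 2 proves this containment. Section 3 derives the reformulations, Section 4 proves the lower bound, and Section 5 concludes.

**Notation.** We write $A\bullet B=\operatorname{tr}(AB)$ and $\hat x=(1,x)$. An affine function of $x$ is identified with a linear form in $\hat x$ and with its coefficient vector. A quadratic function is identified with a symmetric matrix in the same way. A rational number is *$L$-bit* ($L\ge1$) if its numerator and denominator are at most $2^L$ in absolute value.

## 2 The lifted convex hull

For $\mathcal F\subseteq\mathbb R^n$, let $\mathcal C(\mathcal F)=\operatorname{conv}\{\hat x\hat x^T:x\in\mathcal F\}$, and let $\hat{\mathcal C}(\mathcal F)$ be the cone it generates. Minimizing a quadratic $f$ over $\mathcal F$ is equivalent to minimizing $f\bullet M$ over $M\in\mathcal C(\mathcal F)$. If $\mathcal R^1,\dots,\mathcal R^N\subseteq\hat{\mathcal C}(\mathcal F)$ are convex cones, their *disjunction* [2, 14] is

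$$\{M\in\mathcal R^1+\dots+\mathcal R^N:\ M_{00}=1\}\subseteq\mathcal C(\mathcal F).$$

It is the convex hull of the slices $\mathcal R^l\cap\{M_{00}=1\}$.

Our sub-regions are nonempty compact sets of the form

$$\mathcal G=\{x:\ \|x-c\|\le e(x),\ t_j(x)\ge0,\ j=1,\dots,k\},\tag{3}$$

where $k\ge1$ and $e,t_1,\dots,t_k$ are affine. For $y=(y_0,x)$ put $Ay=x-y_0c$ and $J(y)=e(y)^2-\|Ay\|^2$. Let

$$\hat{\mathcal G}=\{y:\ \|Ay\|\le e(y),\ t_j(y)\ge0\ \text{for all }j\}.$$

**Lemma 1.** *If $y\in\hat{\mathcal G}$, then $yy^T\in\hat{\mathcal C}(\mathcal G)$.*

*Proof.* This is clear if $y_0>0$. If $y_0=0$, then $y$ gives a recession direction of $\mathcal G$, so $y=0$. If $y_0<0$, take any $x\in\mathcal G$. The vector $y-y_0\hat x\in\hat{\mathcal G}$ has first coordinate zero, so $y=y_0\hat x$. ∎

The first proposition covers points at which at most one $t_j$ is nonzero. It is essentially due to Sturm and Zhang [19]; see [6, 13] for cones. We include a proof because we allow an arbitrary $e$.

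**Proposition 2.** *The cone*

$$\mathcal R_j=\{M\succeq0:\ Mt_l=0\ (l\ne j),\ \ J\bullet M\ge0,\ \ \|AMt_j\|\le e^TMt_j\}$$

*lies in $\hat{\mathcal C}(\mathcal G)$. It contains $\hat x\hat x^T$ for every $x\in\mathcal G$ with $t_l(x)=0$ for all $l\ne j$.*

*Proof.* The second claim is immediate. Let $M\in\mathcal R_j$, and put $z=Mt_j/(t_j^TMt_j)^{1/2}\in\hat{\mathcal G}$, with $z=0$ if $Mt_j=0$. The matrix $M'=M-zz^T\succeq0$ annihilates every $t_l$. By the rank-one decomposition of [19], $M'=\sum_{i=1}^\rho y_iy_i^T$ with all $J(y_i)$ equal. If $J\bullet M'\ge0$, then $y_i$ or $-y_i$ lies in $\hat{\mathcal G}$, and Lemma 1 applies.

Otherwise $z'=z/\sqrt\rho$ satisfies $J(z')\ge-J(y_i)>0$. The two roots of $\alpha\mapsto J(z'+\alpha y_i)$ then have product at most $-1$. Let $\alpha$ be the positive root. Both $z'+\alpha y_i$ and $\alpha z'-y_i$ lie in $\hat{\mathcal G}$, and their outer products sum to $(1+\alpha^2)(z'z'^T+y_iy_i^T)$. Summing over $i$ completes the proof. ∎

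We cover the other points by cells on which each ratio $t_j/e$ is nearly constant. Put $\theta=1/(36(k+1)^4)$. For a nonzero $\lambda\in\mathbb R^k_+$ with support $I$, let $U_j=t_j/\lambda_j-e$ for $j\in I$, and define

$$\mathcal G_\lambda=\{x\in\mathcal G:\ e(x)>0,\ \ t_j(x)=0\ (j\notin I),\ \ |U_j(x)|\le\theta e(x)\ (j\in I)\}.$$

Let $\mathcal R_\lambda$ be the cone of symmetric matrices $M$ such that $Mt_j=0$ for $j\notin I$ and, for some symmetric matrices $M_j$,

$$-\theta M\preceq M_j\preceq\theta M,\quad |J\bullet M_j|\le\theta\,J\bullet M,\quad M_je=MU_j,\quad M_jU_l=M_lU_j\qquad(j,l\in I).\tag{4}$$

The matrix $M_j$ stands for $(U_j(x)/e(x))\,\hat x\hat x^T$, as in the reformulation-linearization technique [18]. This substitution shows that $\hat x\hat x^T\in\mathcal R_\lambda$ for all $x\in\mathcal G_\lambda$.

**Proposition 3.** $\mathcal R_\lambda\subseteq\hat{\mathcal C}(\mathcal G)$.

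The proposition follows from the next lemma, in which $e$ and the $U_j$ are coordinate forms.

**Lemma 4.** *Let $d\ge1$ and $0<\theta\le1/(36(d+1)^4)$. Put $\tilde J=e^2-\|w\|^2$ and*

$$\mathcal K=\{(e,w,U)\in\mathbb R\times\mathbb R^{n+1}\times\mathbb R^d:\ \|w\|=e,\ \|U\|\le e\}.$$

*Suppose that symmetric matrices $N,N_1,\dots,N_d$ satisfy*

$$-\theta N\preceq N_j\preceq\theta N,\quad \tilde J\bullet N=\tilde J\bullet N_j=0,\quad N_je=NU_j,\quad N_jU_l=N_lU_j.$$

*Then $N$ is a sum of matrices $vv^T$ with $v\in\mathcal K$.*

*Proof.* Such sums form a closed convex cone. It therefore suffices to show that $f\bullet N\ge0$ for every quadratic form $f$ that is positive on $\mathcal K\setminus\{0\}$. Note that $N\succeq0$. For linear forms write $\langle\ell,\ell'\rangle=\ell^TN\ell'$ and $|\ell|_N=\langle\ell,\ell\rangle^{1/2}$. Put $\Theta=\theta\sqrt d$.

*Step 1: creating a zero.* We have $|U_j|_N^2=U_j^TN_je\le\theta|U_j|_N|e|_N$. Hence $\psi=\Theta^2e^2-\|U\|^2$ satisfies $\psi\bullet N\ge0$. Let $\gamma>0$ be the maximum of $\psi/f$ on $\mathcal K\setminus\{0\}$, and replace $f$ by $f-\psi/\gamma$. This does not increase $f\bullet N$. Now $f\ge0$ on $\mathcal K$, and $f$ vanishes at a point $(1,p,u)$ with $\|p\|=1$ and $\|u\|<\Theta$. Define

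$$D=w-ep,\qquad V=U-eu,\qquad T=-p^TD,$$

so that $\tilde J=2eT-\|D\|^2$. By the Lagrange condition at $(1,p,u)$, we have $f=\mu\tilde J+B(D,V)$ for a scalar $\mu$ and a quadratic form $B$. Thus $f\bullet N=B\bullet N$.

Call a vector $z=(D,V)$ *good* if $\|D\|^2\ge4|T|\,\|V\|$. We claim that $B(z)\ge0$ for good $z$. If $T=0$, then $z$ is tangent to the sphere at the zero, and the claim is the second-order necessary condition. Otherwise change sign so that $T>0$, and put $e=\|D\|^2/(2T)$. Then $\|D+ep\|=e$ and $\|V+eu\|\le e/2+\Theta e\le e$. So $B(z)$ is the value of $f$ at a point of $\mathcal K$.

It remains to decompose the $(D,V)$-part of $N$ into outer products of good vectors.

*Step 2: a first decomposition.* Put $\tilde N_j=N_j-u_jN$. Apply one orthogonal transformation of $\mathbb R^d$ to both $(V_j)$ and $(\tilde N_j)$, chosen so that $\langle V_i,V_j\rangle=0$ for $i\ne j$. Then

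$$-2\Theta N\preceq\tilde N_i\preceq2\Theta N,\quad\tilde J\bullet\tilde N_i=0,\quad\tilde N_ie=NV_i,\quad\tilde N_iV_j=\tilde N_jV_i.\tag{5}$$

Let $\sigma_i=|V_i|_N$, $P=\{i:\sigma_i>0\}$ and $\sigma_0=0$. For $i\in P$ put $h_i=V_i/\sigma_i$, and let $z_i$ be the $(D,V)$-part of the vector $Nh_i$. Then $\|V(z_i)\|=\sigma_i$. Write $T_i=T(z_i)$ and $\Delta_i=\|D(z_i)\|^2$.

The remainder $N-\sum_{i\in P}(Nh_i)(Nh_i)^T$ is positive semidefinite and annihilates every $V_j$. Let $\Delta_0$ be the trace of its $D$-block. Write this block as $\sum_ly_ly_l^T$ with orthogonal $y_l$. It is the average of $yy^T$ over all signed sums $y=\sum_l\pm y_l$, and each such sum has $\|y\|^2=\Delta_0$.

Fix one such $z_0=(y,0)$ and put $T_0=T(z_0)$. It suffices to decompose $\sum_{j\in P\cup\{0\}}z_jz_j^T$ into outer products of good vectors.

*Step 3: a bound on $T_i$.* Split the vector of linear forms $D$ as $\sum_{j\in P\cup\{0\}}D^j$, where $D^j=D(z_j)h_j$ for $j\in P$. For each $j$, including $j=0$, the squared $N$-norms of the components of $D^j$ sum to $\Delta_j$.

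Let $i\in P$. By (5), $|\ell^T\tilde N_i\ell'|\le2\Theta|\ell|_N|\ell'|_N$. For $j\in P$ we also have

$$|\ell^T\tilde N_ih_j|=|\ell^T\tilde N_jV_i|/\sigma_j\le2\Theta|\ell|_N\,\sigma_i/\sigma_j.$$

The Cauchy–Schwarz inequality now gives

$$|(D^j\cdot D^l)\bullet\tilde N_i|\le\frac{2\Theta\sigma_i\sqrt{\Delta_j\Delta_l}}{\max(\sigma_i,\sigma_j,\sigma_l)}.$$

Again by (5), $2\sigma_iT_i=2T^T\tilde N_ie=\|D\|^2\bullet\tilde N_i$. Summing over $j$ and $l$ yields

$$|T_i|\le\kappa\max_{j\in P\cup\{0\}}\frac{\Delta_j}{\max(\sigma_i,\sigma_j)},\qquad\kappa=(d+1)^2\Theta\le\frac1{36d}.\tag{6}$$

*Step 4: repairing the vectors that are not good.* The vector $z_0$ is good. Suppose that $z_i$ is not, and let $j$ attain the maximum in (6). Then

$$|T_i|\max(\sigma_i,\sigma_j)\le\kappa\Delta_j\quad\text{and}\quad|T_j|\sigma_j\le\kappa\Delta_j.\tag{7}$$

The second inequality is trivial if $j=0$. Otherwise it follows from (6) applied to $j$, since for every $l$

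$$\frac{\Delta_l}{\max(\sigma_j,\sigma_l)}\le\frac{\Delta_j\max(\sigma_i,\sigma_l)}{\max(\sigma_i,\sigma_j)\max(\sigma_j,\sigma_l)}\le\frac{\Delta_j}{\sigma_j}.$$

In particular, $z_j$ is good. Split $z_jz_j^T$ into $d$ copies of $zz^T$, where $z=z_j/\sqrt d$, and reserve one copy for $i$. There are enough copies for all $i$, and unused copies are good.

Put $\Delta=\Delta_j/d$. By (7), each of $|T(z)|\,\|V(z)\|$, $|T_i|\sigma_i$ and $|T_i|\,\|V(z)\|$ is at most $\Delta/36$. Also $\Delta_i<4|T_i|\sigma_i\le\Delta/9$. Hence any $z'=\alpha z+\beta z_i$ with $\alpha^2+\beta^2=1$ and $|\alpha|\ge|\beta|$ has $\|D(z')\|^2\ge2\Delta/9$. Such a $z'$ is good if

$$|T(z')|\,\|V(z')\|\le\Delta/18.\tag{8}$$

- If $|T(z)|\ge|T_i|$, take $(\alpha,\beta)$ proportional to $(T(z),T_i)$. Then $T(z')V(z')=T(z)V(z)+T_iV(z_i)$, so (8) holds. The vector $\alpha z_i-\beta z$ has $T=0$ and is good.
- If $|T(z)|<|T_i|$, both vectors $(z\pm z_i)/\sqrt2$ satisfy (8).

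In either case $zz^T+z_iz_i^T$ is a sum of two outer products of good vectors. ∎

*Proof of Proposition 3.* Let $\Phi y=(e(y),Ay,(U_j(y))_{j\in I})$. Form the block-diagonal matrices

$$N=\Phi M\Phi^T\oplus(J\bullet M),\qquad N_j=\Phi M_j\Phi^T\oplus(J\bullet M_j),$$

and regard the extra coordinate as part of $w$. By (4), Lemma 4 applies. After deleting the extra coordinate we obtain $\Phi M\Phi^T=WW^T$, where each column of $W$ satisfies $\|w\|\le e$ and $\|U\|\le e$.

Two factorizations of a positive semidefinite matrix differ by an orthogonal matrix once they are padded with zero columns. So $M=YY^T$ for some $Y$ with $\Phi Y=[W\ \,0]$. Each column $y$ of $Y$ has $t_j(y)=\lambda_j(e(y)+U_j(y))\ge0$ for $j\in I$, and $t_j(y)=0$ for $j\notin I$. Thus $y\in\hat{\mathcal G}$, and Lemma 1 applies. ∎

## 3 Semidefinite reformulations

We first treat a single set (3), and then partition the regions of (1) and (2) into such sets. In this section $C$ denotes an absolute constant.

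### 3.1 One cone constraint and linear constraints

Let $0<\delta\le1/2$. Call $x\in\mathcal G$ *$\delta$-separated* if at least one of the following holds:

- at most one $t_j(x)$ is nonzero;
- $e(x)=0$;
- every nonzero $t_j(x)$ lies in $[\delta e(x),\,e(x)/\delta]$.

Every point of $\mathcal G$ is $\delta$-separated for all small $\delta$. We cover these points by geometrically graded cells, in the manner of a Whitney decomposition [20].

**Proposition 5.** *Suppose that $e,t_1,\dots,t_k$ span a space of dimension at most $r+1$, where $r\ge1$. There are at most $(Ck^5\log(1/\delta))^r$ cones in $\hat{\mathcal C}(\mathcal G)$ whose union contains $\hat x\hat x^T$ for every $\delta$-separated $x$. Each is described by linear constraints and at most $2k$ linear matrix inequalities of order $n+1$.*

*Proof.* The cones $\mathcal R_1,\dots,\mathcal R_k$ cover the first case. The second case forces $x=c$, which is covered by a single ray.

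For the remaining points, use the grid $\{0\}\cup\{\delta(1+\theta)^l:0\le l\le l_0\}$, where $l_0=\lceil2\log(1/\delta)/\log(1+\theta)\rceil$. Round each $t_j(x)/e(x)$ down to a grid value $\lambda_j$. Then $x\in\mathcal G_\lambda$, and Proposition 3 applies.

The vectors $(t_j(x)/e(x))_j$ lie in an affine space of dimension at most $r$. The grid values define an arrangement of at most $h=k(l_0+2)$ hyperplanes in this space, and $\lambda$ is constant on each of its faces. There are at most $(2h+1)^r$ faces, and we take one cone $\mathcal R_\lambda$ for each face that yields a vector $\lambda$ with at least two nonzero entries. ∎

To choose $\delta$ we use a theorem of Grigoriev and Pasechnik [11]. Let $Q:\mathbb R^n\to\mathbb R^2$ be quadratic and let $p$ have degree $d$, both with integer coefficients. Every connected component of $\{p\circ Q=0\}$ contains a point with a real univariate representation of degree $(dn)^{O(1)}$, whose bit size is $(dn)^{O(1)}$ times that of the input.

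**Lemma 6.** *If a quadratic $f$ and the data of $\mathcal G$ are $L$-bit, then some minimizer of $f$ over $\mathcal G$ is $\delta$-separated for $\delta=2^{-(n+1)^CL}$.*

*Proof.* Call an algebraic number *tame* if it has degree $(n+1)^{O(1)}$ and logarithmic height $(n+1)^{O(1)}L$. By Liouville's inequality, a nonzero tame number has absolute value in $[\delta,1/\delta]$ for a suitable $C$. We may assume that $e>0$ at all minimizers. It then suffices to find a minimizer at which all the ratios $t_j/e$ are tame.

Take a minimizer $x^*$ with the largest number of active constraints, and put $v=f(x^*)$. Restrict $f$ and $J$ to the affine space on which the active $t_j$ vanish. This space is cut out by at most $n$ of them, so it has a rational parametrization of bit size $(n+1)^{O(1)}L$.

We first show that $v$ is tame. Suppose that the cone constraint is inactive, or that $\nabla J(x^*)=0$. Then $x^*$ is stationary for $f$ on the whole affine space or on the rational affine subspace $\{\nabla J=0\}$, respectively. Cramer's rule shows that $v$ is tame.

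Otherwise $x^*$ solves the linear system $\nabla(f+\mu J)=0$ for some $\mu=\mu^*$, and $f+\mu^*J$ equals $v$ at every solution. If $\mu^*$ is a root of a minor of the augmented matrix that is not identically zero, then $\mu^*$ and $v$ are tame. If not, the system is consistent and has constant rank near $\mu^*$. The stationary value $\varphi(\mu)$ of $f+\mu J$ is then a rational function given by Cramer's rule. Differentiating along a path of solutions through $x^*$ gives $\varphi'(\mu^*)=J(x^*)=0$. So either $\varphi$ is constant or $\mu^*$ is tame. In both cases $v=\varphi(\mu^*)$ is tame.

Let $Y$ be the connected component of $x^*$ in $\{f=v,\ J=0\}$, where we omit $J=0$ if the cone constraint is inactive. Feasible points of $Y$ are minimizers, so they have no further active constraints. They therefore form an open and closed subset of $Y$, and $Y\subseteq\mathcal G$.

Let $\pi$ be the minimal polynomial of $v$. Apply [11] to $\pi(f)^2+J^2$, or to $\pi(f)^2$ in the inactive case. This gives a point of $Y$ with tame ratios. ∎

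### 3.2 Several ball or cone constraints

Put $s_i(x)=a_i^2-\|x-c_i\|^2$ for (1), and $s_i(x)=b_i^Tx-a_i$ for (2). In both cases the differences $s_j-s_i$ are affine. Let $\mathcal G_i$ be the set defined by the $i$-th constraint and by $s_j-s_i\ge0$ for $j\ne i$. Then $\mathcal F=\bigcup_i\mathcal G_i$. For $m=2$ this is the partition used in [1, 14].

Each nonempty $\mathcal G_i$ has the form (3) with $k=m-1$, where $e=a_i$ for (1) and $e=s_i$ for (2). It satisfies the hypothesis of Proposition 5 with the $r$ of Section 1. Let $\mathcal R^\delta$ be the disjunction of all the cones that Proposition 5 provides for these sets. It depends only on $\delta$ and the constraints.

**Theorem 7.** *Let $\mathcal F$ be the nonempty compact feasible region of (1) or (2). Then $\mathcal R^\delta\subseteq\mathcal C(\mathcal F)$, and $\mathcal R^\delta$ is described by linear constraints and at most $m^2(Cm^5\log(1/\delta))^r$ linear matrix inequalities of order $n+1$. Consider the SDP*

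$$\min\left\{H\bullet X+2g^Tx:\ \begin{pmatrix}1&x^T\\x&X\end{pmatrix}\in\mathcal R^\delta\right\}.\tag{9}$$

*(a) If $m=2$, then $\mathcal R^\delta=\mathcal C(\mathcal F)$.*

*(b) For each real objective and all sufficiently small $\delta$, the optimal value of (9) equals that of the original problem.*

*(c) Suppose that the constraint data are $L$-bit, and let $\delta=2^{-(n+1)^CL}$. Then the two optimal values are equal for every $L$-bit pair $(H,g)$. The SDP has rational data of total size $(mnL)^{O(r)}$.*

*Whenever the values are equal, every optimal solution of (9) is a convex combination of lifted global minimizers.*

*Proof.* The inclusion and the count follow from Proposition 5. By the inclusion, the value of (9) is at least the true minimum, and the last assertion holds. The values are equal whenever some global minimizer is $\delta$-separated in a set $\mathcal G_i$ that contains it.

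If $m=2$, then $k=1$ and every point is $\delta$-separated, which gives (a). Any given minimizer is $\delta$-separated for small $\delta$, which gives (b).

For (c), the data of each $\mathcal G_i$ are $O(nL)$-bit. Apply Lemma 6, with a larger integer $C$, to a set $\mathcal G_i$ that contains a global minimizer. The grid values $\delta(1+\theta)^l$ are rationals of polynomial size. ∎

## 4 A lower bound on the number of pieces

A convex set has *size at most $\nu$* if it is an affine image of an affine slice of the cone of $\nu\times\nu$ positive semidefinite matrices. The *psd rank* of a nonnegative matrix $S$ is the least order of matrices $A_a,B_b\succeq0$ with $S_{ab}=A_a\bullet B_b$. We use four known facts.

- **(F1)** Take finitely many points of a set of size at most $\nu$, and finitely many affine functions that are nonnegative on the set. The matrix of values has psd rank at most $\nu+1$ [10, Theorem 3.3].
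- **(F2)** The psd rank is lower semicontinuous [10, Theorem 2.12].
- **(F3)** A matrix with entries in $[0,1]$ and psd rank at most $\nu$ has factors of order $\nu$ with spectral norm at most $\sqrt\nu$ [5].
- **(F4)** If the nonnegative polynomials with a given finite support form a semidefinite representable cone, there is an integer $q\ge1$ such that $p(x_1^q,\dots,x_n^q)$ is a sum of squares for every $p$ in the cone [4, Theorem 3.15].

Our argument rescales near a common point of the spheres, an idea that goes back to [4, 17]. The limiting object is

$$\mathcal K_0=\{(v,\tau)\in\mathbb R^3\times\mathbb R^2_+:\ v_0,v_2\ge0,\ v_0v_2\ge v_1^2\}.$$

This is a symmetric cone of rank four. Symmetric cones of rank at least five are treated in [16].

**Lemma 8.** *For every $\nu$ there are finitely many quadratic forms $f_a\ge0$ on $\mathcal K_0$ and points $y_b=(1,\xi_b,\xi_b^2,\tau_b)$ with $\tau_b>0$, such that the matrix $(f_a(y_b))$ has psd rank greater than $\nu$.*

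*Proof.* Let $Y=\{(1,\xi,\xi^2,\tau):\xi\in\mathbb R,\ \tau>0\}$, and let $\mathcal P$ be the cone of quadratic forms that are nonnegative on $Y$. We first show that $\mathcal P$ is not semidefinite representable.

Suppose it is, and apply (F4) to the polynomials $f(1,\xi,\xi^2,u_1^2,u_2^2)$. For $\xi,\tau>0$, every $f\in\mathcal P$ is then a sum of squares of linear combinations of a fixed finite list of monomials $\xi^\beta\tau_1^{\alpha_1}\tau_2^{\alpha_2}$. The exponents are nonnegative rationals. They satisfy $\beta/2+\alpha_1+\alpha_2\le1$, because terms of top weighted degree cannot cancel.

For $0<\eta<1$ consider the form

$$v_2^2-2v_0^2+K\left[(\tau_1-v_2+3v_1-2v_0)^2+(\tau_2-v_1+(1+\eta)v_0)^2\right].$$

At a nonzero point of the closure of $\mathbb R_+Y$ where the bracket vanishes, $v$ is a positive multiple of $(0,0,1)$ or of $(1,\xi,\xi^2)$ with $\xi\ge2$. At such points $v_2^2>2v_0^2$. By compactness, the form lies in $\mathcal P$ for large $K$.

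Restrict its representation to the curve $\tau_1=(\xi-1)(\xi-2)$, $\tau_2=\xi-1-\eta$. This gives

$$\xi^4-2=m_\eta(\xi)^TG_\eta\,m_\eta(\xi)\quad(\xi>2),\qquad G_\eta\succeq0.\tag{10}$$

Here $m_\eta$ lists the monomials along the curve. We omit $\tau_1$ and $\tau_2$ themselves, since they are combinations of $1,\xi,\xi^2$. Thus $\alpha\in[0,1)^2$ for all listed monomials.

At $\eta=0$ we have $\tau^\alpha=(\xi-1)^{\alpha_1+\alpha_2}(\xi-2)^{\alpha_1}$. For exponents that are distinct modulo $\mathbb Z^2$, these functions have distinct monodromy around $1$ and $2$. They are therefore linearly independent over the functions holomorphic on $\operatorname{Re}\xi>0$. In particular, the entries of $m_0$ are linearly independent. So $G_\eta$ stays bounded as $\eta\to0$, and (10) holds for $\eta=0$ with some $G_0\succeq0$.

By the same independence, the terms of (10) with an integral exponent of $\tau$ already sum to $\xi^4-2$. Evaluate this identity at $\xi=1$, where $\tau=0$. It says that the entries of the principal submatrix of $G_0$ indexed by $\alpha=0$ sum to $-1$, which contradicts $G_0\succeq0$.

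Now suppose that all finite matrices $(f(y))$ with $f\in\mathcal P$ and $y\in Y$ had psd rank at most $\nu$. After normalizing $f$ and $y$, (F3) and Tychonoff's theorem give matrices $A_f,B_y\succeq0$ of order $\nu$ with $f(y)=A_f\bullet B_y$ for all $f$ and $y$. Then

$$\mathcal P=\{f:\ \text{there is }A\succeq0\text{ with }f(y)=A\bullet B_y\text{ for all }y\in Y\},$$

which is semidefinite representable. Hence some finite matrix has psd rank greater than $\nu$.

By (F2), this remains true after adding a small positive definite form to each $f_a$. Finally, add a large multiple of $v_0v_2-v_1^2$. This makes $f_a$ nonnegative on $\mathcal K_0$ and does not change its values on $Y$. ∎

**Theorem 9.** *In (1), suppose that $3\le m<n$, that the centers are affinely independent, and that the $m$ spheres share more than one point. For every $\nu$ there is $\gamma>0$ with the following property for all small $\varepsilon$. If $R_1,\dots,R_N$ have size at most $\nu$ and $\operatorname{conv}\bigcup_jR_j$ is within Hausdorff distance $\varepsilon$ of $\mathcal C(\mathcal F)$, then*

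$$N\ge\gamma\log^{m-2}(1/\varepsilon).$$

*In particular, if $\operatorname{conv}\bigcup_jR_j$ gives the exact value for all $L$-bit objectives, then $N=\Omega(L^{m-2})$.*

For comparison, when the balls are fixed and rational, Theorem 7(c) uses $O(L^{m-1})$ pieces whose size does not depend on $L$.

*Proof.* Exactness for all $L$-bit objectives makes the two support functions agree on an $O(2^{-L})$-dense set of directions. The Hausdorff distance is then $O(2^{-L})$, so the last assertion follows from the first.

Constants below depend only on $\mathcal F$ and $\nu$. Take $f_a$ and $y_b$ from Lemma 8 for $\nu+1$, and choose $\Gamma>1$ with $|\xi_b|\le\Gamma$ and $\tau_b\in[1/\Gamma,\Gamma]^2$. Put $k=m-1$, $\delta=\varepsilon^{1/20}$ and $\Lambda=\log(1/\delta)$. We may assume that $N\le\Lambda^k$.

Normalize so that $c_1=0$, $a_1=1$, and the centers span the first $k$ coordinates. Write $x=(x',w)$, where $w\in\mathbb R^{n-k}$ and $n-k\ge2$. The functions $t_j=s_{j+1}-s_1$ are affine coordinates for $x'$. Put $\rho(t)=(1-\|x'\|^2)^{1/2}$. Since the spheres share more than one point, $\rho(0)>0$. For $t\in[\delta^4,\delta^3]^k$ and $\xi\in[0,1]$, let $x(t,\xi)$ be the point with coordinates $t$ and

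$$w=\rho(t)\,(1-\xi^2,\,2\xi,\,0,\dots,0)/(1+\xi^2).$$

For small $\varepsilon$ this point lies in $\mathcal F$ and has $s_1=0$.

*Step 1: one piece covers a large set.* Fix $x\in\mathcal F$. The linearization of $\|\cdot-x\|^2$ is $O(\varepsilon)$ at some point of $\operatorname{conv}\bigcup_jR_j$, and hence at most $O(\varepsilon)$ at some point of some $R_j$. That point is within $\varepsilon$ of the moment matrix of a distribution on $\mathcal F$ whose mean squared distance to $x$ is $O(\varepsilon)$. So $\hat x\hat x^T$ is within $C\sqrt\varepsilon$ of $R_j$.

Let $S_j$ be the set of pairs $(t,\xi)$ for which the lift of $x(t,\xi)$ is within $C\sqrt\varepsilon$ of $R_j$. These sets cover the parameter box. By quantifier elimination they are semialgebraic of bounded complexity. Hence, for each $t$, their slices have $O(N)$ boundary points in total.

Place $\lfloor1/(2\Gamma\delta)\rfloor$ consecutive intervals of length $2\Gamma\delta$ in $[0,1]$. Since $N\delta\to0$, for each $t$ at least half of these intervals lie in a slice of a single $S_j$. By averaging, there are an interval $I$, with midpoint $\xi_0$, and an index $j$ such that

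$$E=\{t:\ \{t\}\times I\subseteq S_j\}$$

has volume at least $\Lambda^k/(2N)$ in the coordinates $\log t_i$.

*Step 2: no two-coordinate projection of $E$ contains a box $\lambda_1[1/\Gamma,\Gamma]\times\lambda_2[1/\Gamma,\Gamma]$.* Suppose that one does, say for coordinates $1$ and $2$. Choose $t^b\in E$ with $t^b_i=\lambda_i\tau_{bi}$ for $i=1,2$, and put $x^b=x(t^b,\xi_0+\delta\xi_b)$.

Let $\ell$ be the affine function tangent to the concave function $\rho$ at $t=0$, and put

$$v(x)=(\ell+w_1,\ w_2,\ \ell-w_1)/(2\rho(0)).$$

On $\mathcal F$ we have $\|w\|\le\ell$, so $v_0,v_2\ge0$ and $v_0v_2\ge v_1^2$. Also $v(x(t,\xi))=(1,\xi,\xi^2)/(1+\xi^2)+O(\delta^3)$. Define the affine map

$$\Psi(x)=\left((1+\xi_0^2)\Big(v_0,\ \frac{v_1-\xi_0v_0}{\delta},\ \frac{v_2-2\xi_0v_1+\xi_0^2v_0}{\delta^2}\Big),\ \frac{t_1}{\lambda_1},\ \frac{t_2}{\lambda_2}\right).$$

Its coefficients are $O(\delta^{-4})$, and $\Psi(x^b)=y_b+O(\delta)$.

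For $x\in\mathcal F$, replace $t_i$ by $t_i+s_1(x)\ge0$ in the last two entries of $\Psi(x)$. The result lies in $\mathcal K_0$. Hence $f_a(\Psi(x))+C\delta^{-8}s_1(x)\ge0$ on $\mathcal F$ for a suitable $C$. The linearization of this quadratic, increased by $O(\delta^{-8}\varepsilon)$, is nonnegative on $R_j$. At a point of $R_j$ within $O(\sqrt\varepsilon)$ of the lift of $x^b$, its value is

$$f_a(y_b)+O(\delta)+O(\delta^{-8}\sqrt\varepsilon)=f_a(y_b)+O(\delta).$$

For small $\varepsilon$ this contradicts (F1), (F2) and the choice of $f_a$ and $y_b$.

*Step 3: the volume of $E$.* For $S\subseteq\{1,\dots,k\}$, let $E_S$ be the projection of $E$ onto the coordinates in $S$, taken in logarithmic coordinates. If $|S|\ge2$, Step 2 shows that $E_S$ contains no axis-parallel cube of side $2\log\Gamma$.

For each $i\in S$ in turn, keep only the points from which the segment of length $2\log\Gamma$ in direction $i$ stays in the current set. The final set is empty. Every intermediate set is the logarithmic image of a semialgebraic set of bounded complexity, so it meets each axis-parallel line in $O(1)$ intervals. The step in direction $i$ therefore removes volume $O(\operatorname{vol}E_{S\setminus\{i\}})$, and

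$$\operatorname{vol}E_S\le C\sum_{i\in S}\operatorname{vol}E_{S\setminus\{i\}}.$$

Since $\operatorname{vol}E_{\{i\}}\le\Lambda$, induction shows that $E$ has logarithmic volume $O(\Lambda)$. Together with Step 1, this gives $N=\Omega(\Lambda^{k-1})$. ∎

## 5 Conclusion

We extended the two reformulations of [14] to any number of constraints. For fixed $r$, the result is an SDP of polynomial size that is exact for all objectives of a prescribed bit length. For $m\ge3$ its feasible set is in general a proper subset of the lifted convex hull, and Theorem 9 shows that this cannot be avoided.

Two points remain open. The bounds $O(L^{m-1})$ and $\Omega(L^{m-2})$ differ by one factor of $L$. Our cells are also too small for practical computation, and we have not tried to optimize $\theta$.
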